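\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{stab}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf Joint Sector--Slope Criteria for the Stability of Discrete-time Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability tests for discrete-time Lur'e systems whose diagonal nonlinearities lie in a sector $[0,\xi]$ and have slopes in $[0,\mu]$ usually add a multiplier for the sector to a multiplier for the slope. This paper uses the two bounds jointly. All homogeneous inequalities that are quadratic in two samples of such a nonlinearity and linear in its integrals are described by at most 32 linear matrix inequalities (LMIs) of order four. This gives an LMI criterion of polynomial size for global exponential stability. For one nonlinearity, its first level is necessary and sufficient for the decrease of the Lyapunov function of Kim and Braatz. A special case is a closed-form frequency-domain criterion that extends the combined O'Shea--Zames--Falb and Circle test. For one nonlinearity and a fixed ratio $\mu/\xi>1$, the factor by which this extension enlarges the certified margin has supremum exactly $(1+\mu/\xi)/2$ over all plants, and $\mu/\xi$ for odd nonlinearities. The same factors are approached against all sums of a slope-only and a sector-only time-invariant quadratic constraint, including full-block multipliers of any order. For fixed $\mu$, the gain in $\xi$ is unbounded on plants of order at most five.
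\end{abstract}

\section{Introduction}

The absolute stability problem asks whether a linear plant remains stable in feedback with every static nonlinearity in a given class. Two standard descriptions of the class are a sector bound $\xi$ and a slope bound $\mu$. They carry different information when $\xi<\mu$, as for a saturating actuator with a dead zone. This paper derives stability conditions from inequalities that need both bounds at once.

Kim and Braatz~\cite{KB} studied this class, and its odd subclass, with a modified Lur'e-Postnikov function and the S-procedure. Related LMI criteria appear in \cite{AHL,DV}. The main frequency-domain tools are the O'Shea--Zames--Falb (OZF) multipliers \cite{OY,WB,ZF}, which admit convex searches \cite{CH} and a Lyapunov parametrization \cite{ZC}. They can be added to Circle multipliers \cite{FS} within the theory of integral quadratic constraints \cite{MR}. Kharitenko~\cite{Kha} recently showed that the OZF test is not necessary, by using copositive full-block multipliers for the slope restriction. Their description grows factorially with the memory. Full-block multipliers for the sector bound are treated in \cite{Bie}. Each of these multipliers is valid under one of the two bounds alone.

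The system considered is
\begin{equation}
\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+Bp_k,\\
q_k&=Cx_k+Dp_k,\qquad p_k=-\phi(q_k),
\end{aligned}
\end{equation}
with $x_k\in\mathbb{R}^n$, $p_k,q_k\in\mathbb{R}^{n_q}$, and $G(z)=C(zI-A)^{-1}B+D$. The bounds $\xi$ and $\mu$ are diagonal matrices with $0<\xi_i\le\mu_i<\infty$. With the classes defined in Appendix~\ref{app:classes}, write
\[
\Phi_1=\Phi_{sb}^{[0,\xi]}\cap\Phi_{sr}^{[0,\mu]},\qquad
\Phi_2=\Phi_1\cap\Phi_{odd},
\]
and $\delta=\xi^{-1}-\mu^{-1}$. The index $\theta\in\{1,2\}$ selects the class and also appears as a constant in the formulas. Throughout, $A$ is Schur stable and $I+D\Delta$ is invertible for all diagonal $0\le\Delta\le\mu$. The first assumption is necessary because $\phi=0$ is allowed. The second ensures well-posedness and holds when $D=0$.

Theorem~\ref{th:lmi} replaces the S-procedure terms of \cite{KB} by the cone of all valid two-sample inequalities, for any $n_q$ and any memory. Theorem~\ref{th:lossless} shows that, for $n_q=1$, no analysis of the Lyapunov function of \cite{KB} can do better. Theorem~\ref{th:fdi} gives the closed-form criterion. Theorem~\ref{th:gain} determines its largest gain, for $n_q=1$ and $\xi<\mu$, over all sums of the multipliers above. No gain over \cite{Kha} is claimed when $\xi=\mu$.

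\section{Conditions for Exponential Stability}

\subsection{A Lur'e-Postnikov Function with Memory}

For $\phi\in\Phi_1$, each increment $\phi(q)-\phi(q')$ equals $\Delta(q-q')$ for some diagonal $0\le\Delta\le\mu$. Hence
\begin{equation}
\label{eq:wp}
|q-q'|\le c\,|q+D\phi(q)-q'-D\phi(q')|
\end{equation}
with $c$ independent of $\phi$. The map $q\mapsto q+D\phi(q)$ is therefore injective with closed range. Its range is also open, by invariance of domain. Thus (\ref{eq:sys}) has exactly one solution from each initial state.

For a scalar nonlinearity, the {\em sample} at $q$ is the triple $(v,u,F)$ given by
\[
u=\phi(q),\quad v=q-\frac{u}{\mu},\quad
F=\int_0^q\!\phi(\sigma)\,d\sigma-\frac{u^2}{2\mu}.
\]
The slope restriction says that $u$ and $v$ are both nondecreasing in $q$. The sector bound then says that $\delta u$ lies between $0$ and $v$. Also, $F=\int u\,dv$ along the curve $(v,u)$ from the origin. Any two samples of the same $\phi$ therefore satisfy
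\begin{equation}
\label{eq:basic}
0\le F\le uv,\qquad F'-F\ge u(v'-v).
\end{equation}

Let $(v_{k,i},u_{k,i},F_{k,i})$ be the sample of $\phi_i$ at $q_{k,i}$. Fix a memory $N\ge1$ and form the column vectors
\[
\bar x_k=(x_k,p_k,\ldots,p_{k+N-1}),\qquad \zeta_k=(\bar x_k,p_{k+N}).
\]
The linear equations in (\ref{eq:sys}), with $u_k=-p_k$, define constant matrices $E_a$, $A_a$, $E_{ijl}$ such that
\begin{gather*}
\bar x_k=E_a\zeta_k,\qquad \bar x_{k+1}=A_a\zeta_k,\\
(v_{k+j,i},u_{k+j,i},v_{k+l,i},u_{k+l,i})=E_{ijl}\zeta_k
\end{gather*}
for $0\le j<l\le N$. The Lyapunov function is
\begin{equation}
\label{eq:V}
V(x_k)=\bar x_k^TP\bar x_k+\sum_{i=1}^{n_q}\sum_{j=0}^{N-1}\lambda_{ij}F_{k+j,i},
\end{equation}
with no sign conditions on $P=P^T$ or on $\lambda_{ij}$. Since $q_k$ is linear in $(x_k,p_k)$, the case $N=1$ contains the function of \cite{KB}.

\subsection{An Exact Relaxation for Two Samples}

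For scalar bounds $\xi\le\mu$, let $\mathcal K_\theta$ be the convex cone of triples $(K,\alpha,\beta)$, with $K=K^T\in\mathbb{R}^{4\times4}$ and $\alpha,\beta\in\mathbb{R}$, such that
\begin{equation}
\label{eq:pair}
y^TKy+\alpha F+\beta F'\ge0,\qquad y=(v,u,v',u'),
\end{equation}
for every pair of samples of every $\phi\in\Phi_\theta$.

Appendix~\ref{app:templates} lists a set $\mathcal T_\theta$ of {\em templates}, 20 for $\theta=1$ and 32 for $\theta=2$. In each template, $y$ is linear and $F,F'$ are quadratic in $t\in\mathbb{R}^4$. Substituting a template $\tau$ into the left side of (\ref{eq:pair}) gives $t^TQ_\tau t$, where the symmetric matrix $Q_\tau$ is linear in $(K,\alpha,\beta)$.

\begin{lem}(All two-sample inequalities)
\label{lem:cone}
The triple $(K,\alpha,\beta)$ belongs to $\mathcal K_\theta$ if and only if, for each $\tau\in\mathcal T_\theta$, there is a symmetric matrix $N_\tau$ with nonnegative entries such that $Q_\tau-N_\tau$ is positive semidefinite.
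\end{lem}
\noindent
{\em Proof:} By Diananda's theorem~\cite{Dia}, a quadratic form in four variables is nonnegative on the nonnegative orthant if and only if its matrix has such a decomposition. It remains to show that (\ref{eq:pair}) holds for all pairs of samples if and only if it holds for all templates with $t\ge0$.

Take samples at $0\le q\le q'$. Then
\begin{equation}
\label{eq:order}
0\le u\le u',\quad v\le v',\quad \delta u\le v,\quad \delta u'\le v'.
\end{equation}
If $\delta u'\le v$, then $y$ is of type I with
\[
t=(u,\ u'-u,\ v-\delta u',\ v'-v).
\]
Otherwise $\delta>0$, and $y$ is of type II with
\[
t=(u,\ v/\delta-u,\ u'-v/\delta,\ v'-\delta u').
\]
Between the two samples, the height of the curve at abscissa $w$ lies between $u$ and $\min\{u',w/\delta\}$, where $w/0=\infty$. Integrating this bound, and the same bound between the origin and the first sample, gives
\begin{equation}
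\label{eq:box}
\begin{gathered}
u(v'-v)\le F'-F\le u'(v'-v)-d,\\
0\le F\le uv-\delta u^2/2.
\end{gathered}
\end{equation}
Here $d=0$ for type I, and $d=(\delta u'-v)^2/(2\delta)=\delta t_3^2/2$ for type II. The left side of (\ref{eq:pair}) is affine in $(F,F')$, so it is nonnegative if it is nonnegative at the four corners of (\ref{eq:box}). These corners are the templates.

If $q'\le0\le q$, then $y$ is of type III. The second line of (\ref{eq:box}) holds for each sample, and the same argument applies.

Replacing $\phi$ by $-\phi(-\,\cdot)$ changes the sign of $y$ and preserves $F$ and $F'$. Together with exchanging the samples, this covers all pairs for $\theta=1$. For odd $\phi$, the triple $(-v',-u',F')$ is a sample whenever $(v',u',F')$ is. So all pairs for $\theta=2$ reduce to samples of the same sign, as in $\mathcal T_2$.

Conversely, a template of type I or II with $t\ge0$ satisfies (\ref{eq:order}). Join $(v,u)$ to $(v',u')$ by one of two paths. The first runs horizontally and then vertically, and attains the lower bound on $F'-F$. The second runs vertically until it reaches height $u'$ or the boundary of the sector, follows that boundary up to height $u'$, and then runs horizontally. It attains the upper bound. Join the origin to $(v,u)$ by either kind of path, and continue horizontally beyond $(v',u')$.

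The coordinate $q=v+u/\mu$ increases strictly along the resulting curve. The curve thus defines a function on $q\ge0$, whose odd extension is in $\Phi_2$ and realizes the template. For type III, choose the paths on the two half-lines independently, which gives a function in $\Phi_1$. The symmetries above realize the remaining templates. $\square$

\begin{rem}
Describing a complete set of quadratic constraints by copositivity on finitely many cones is an idea from \cite{NHDS,Bie,Kha}. Lemma~\ref{lem:cone} treats the intersection of the two classes and includes the integrals. The integrals allow constraints on pairs to recover OZF multipliers of every order.
\end{rem}

\subsection{LMI Conditions for Slope-restricted and Odd Nonlinearities}

\begin{stab}
\label{th:lmi}
Let $\theta\in\{1,2\}$ and $N\ge1$. Suppose that there are a symmetric $P$ and, for each $i$ and $0\le j<l\le N$, a triple $(K_{ijl},\alpha_{ijl},\beta_{ijl})$ in the cone $\mathcal K_\theta$ for $(\xi_i,\mu_i)$, such that
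\begin{gather}
\sum_{j<l}(\alpha_{ijl}+\beta_{ijl})=0,\qquad i=1,\ldots,n_q,\label{eq:balance}\\
A_a^TPA_a-E_a^TPE_a+\sum_{i,\,j<l}E_{ijl}^TK_{ijl}E_{ijl}<0.\label{eq:lmi}
\end{gather}
Then the origin of (\ref{eq:sys}) is globally exponentially stable for every $\phi\in\Phi_\theta$, with constants independent of $\phi$.
\end{stab}
\noindent
{\em Proof:} Add the inequalities (\ref{eq:pair}) for all channels and pairs. The coefficient of $F_{k+j,i}$ in the sum is
\[
\nu_{ij}=\sum_{l>j}\alpha_{ijl}+\sum_{l<j}\beta_{ilj}.
\]
Set $\lambda_{ij}=\nu_{i0}+\cdots+\nu_{ij}$ in (\ref{eq:V}). By (\ref{eq:balance}), $\lambda_{iN}=0$. The one-step change in the integral part of $V$ is therefore
\[
-\sum_{i}\sum_{j=0}^N\nu_{ij}F_{k+j,i}\le\sum_{i,\,j<l}\zeta_k^TE_{ijl}^TK_{ijl}E_{ijl}\zeta_k .
\]
By (\ref{eq:lmi}), there is $\varepsilon>0$ such that
\begin{equation}
\label{eq:decrease}
V(x_{k+1})-V(x_k)\le-\varepsilon|x_k|^2\quad\mbox{for all }\phi\in\Phi_\theta .
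\end{equation}

Positivity of $V$ follows by a homotopy in the manner of \cite{MR}. For $t\in[0,1]$, let $V_t$ be the function (\ref{eq:V}) for the nonlinearity $t\phi\in\Phi_\theta$. Apply (\ref{eq:wp}) at $N+1$ successive times. This shows that $|\zeta_0|\le c|x_0|$, and that changing $t$ to $t'$ changes $\zeta_0$ by at most $c|t-t'||x_0|$. Hence, with a larger $c$ independent of $\phi$,
\[
|V_t(x)|\le c|x|^2,\quad |V_t(x)-V_{t'}(x)|\le c|t-t'||x|^2 .
\]
So $m(t)=\inf_{x\ne0}V_t(x)/|x|^2$ is continuous. By (\ref{eq:decrease}), $m(t)\ge0$ implies $m(t)\ge\varepsilon$, so $m$ takes no value in $[0,\varepsilon)$. For $t=0$ all solutions tend to zero and $V_0$ decreases along them, which gives $m(0)\ge0$. Thus $m(1)\ge\varepsilon$. It follows that $\varepsilon|x|^2\le V(x)\le c|x|^2$ and $V(x_{k+1})\le(1-\varepsilon/c)V(x_k)$. $\square$

\begin{rem}(Size and scope)
By Lemma~\ref{lem:cone}, the test consists of one LMI of order $n+(N+1)n_q$, at most $16n_qN(N+1)$ LMIs of order four, and linear constraints. It contains every S-procedure test for (\ref{eq:V}) built from valid inequalities of the form (\ref{eq:pair}). Any further quadratic form in $\zeta_k$ that is nonnegative along solutions for all $\phi\in\Phi_\theta$, such as a full-block multiplier from \cite{Kha}, can be added to (\ref{eq:lmi}) with no change in the proof.
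\end{rem}

For one nonlinearity and $N=1$, the relaxation loses nothing.

\begin{stab}
\label{th:lossless}
Let $n_q=N=1$, and fix $P$ and $\lambda$ in (\ref{eq:V}). Then $V(x_1)<V(x_0)$ for all $x_0\ne0$ and all $\phi\in\Phi_\theta$ if and only if (\ref{eq:lmi}) holds for some $K$ with $(K,\lambda,-\lambda)\in\mathcal K_\theta$.
\end{stab}
\noindent
{\em Proof:} Sufficiency is (\ref{eq:decrease}). For necessity, write $E=E_{101}$ and $\Omega=A_a^TPA_a-E_a^TPE_a$. Let $\mathcal A$ be the set of all $(y,F,F')$ given by two samples of some $\phi\in\Phi_\theta$. This set is closed by the Arzel\`a--Ascoli theorem. It is invariant under $(y,F,F')\mapsto(cy,c^2F,c^2F')$ for $c>0$, and $0\le F,F'\le|y|^2$ on it. Hence
\[
\mathcal C=\{(\zeta,y,F,F'):(y,F,F')\in\mathcal A,\ |\zeta|^2+|y|^2=1\}
\]
is compact. Put $f=\zeta^T\Omega\zeta+\lambda(F'-F)$.

At a point of $\mathcal C$ with $y=E\zeta$, the vector $\zeta$ is nonzero and equals $\zeta_0$ for a solution of (\ref{eq:sys}) with some $\phi\in\Phi_\theta$. Uniqueness of solutions gives $x_0\ne0$, so $f=V(x_1)-V(x_0)<0$. Thus $|y-E\zeta|$ is bounded away from zero on the part of $\mathcal C$ where $f\ge0$. There are then $\kappa,\varepsilon>0$ with
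\begin{equation}
\label{eq:penalty}
f+\varepsilon|\zeta|^2-\kappa|y-E\zeta|^2<0\quad\mbox{on }\mathcal C.
\end{equation}
Taking $y=0$ shows that $\Omega+\varepsilon I-\kappa E^TE<0$. Therefore
\[
-y^TKy=\max_\zeta\big\{\zeta^T(\Omega+\varepsilon I)\zeta-\kappa|y-E\zeta|^2\big\}
\]
defines a symmetric matrix $K$. By (\ref{eq:penalty}) and scaling, $y^TKy+\lambda F-\lambda F'\ge0$ on $\mathcal A$. Setting $y=E\zeta$ in the definition of $K$ gives $\Omega+E^TKE\le-\varepsilon I$. $\square$

\medskip
Tight Lyapunov tests of this kind are known for gradient methods in unrestricted dimension \cite{TVL}. Theorem~\ref{th:lossless} concerns a scalar nonlinearity with two distinct bounds.

\begin{rem}(The LMIs printed in \cite{KB})
The comparison is with the Lyapunov function of \cite{KB}, because the two LMIs printed there need correction. In the notation of that paper, take $A=D=0$, $B=-1$, $C=\xi=\mu=1$, and $P_{11}=P_{22}=T=\tilde T=1$. With the other variables zero, the tested form is $-(x_k+p_k)^2-(p_k-p_{k+1})^2$. On its kernel vector $(1,-1,-1)$, the printed $Q$ and $L$ terms equal $-2Q$ and $-2L$. A small $Q>0$ or $L>0$ then makes the form negative definite, although $\phi(q)=q$ gives $x_{k+1}=x_k$.
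\end{rem}

\subsection{A Frequency-domain Inequality}

The cone $\mathcal K_\theta$ has some simple elements that couple the two bounds.

\begin{lem}(Joint inequalities)
\label{lem:joint}
Two samples of a scalar $\phi\in\Phi_\theta$ satisfy
\begin{equation}
\label{eq:joint}
u(v-w)-F+F'\ge0
\end{equation}
for $w=v'$ and for $w=v'-\theta\delta u'$. If $\theta=2$, they also satisfy (\ref{eq:joint}) for the negatives of these two values.
\end{lem}
\noindent
{\em Proof:} By (\ref{eq:basic}), the inequality holds for $w=v'$ and $w=0$. For odd $\phi$, the sample $(-v',-u',F')$ shows that it holds for $w=-v'$. It is affine in $w$, so it holds at all intermediate values. Since $\delta u'$ lies between $0$ and $v'$, so does $v'-\delta u'$, and $|v'-2\delta u'|\le|v'|$. $\square$

\medskip
The cases $w=\pm v'$ are the classical inequalities behind the OZF multipliers \cite{WB,ZF}. The other cases produce the last term in (\ref{eq:fdi}) below.

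\begin{stab}
\label{th:fdi}
Let $\Lambda,T\ge0$ be diagonal. For $m=1,2$, let $H_m(z)=\sum_{0<|j|\le N}H_{m,j}z^{-j}$ have real diagonal coefficients, nonnegative if $\theta=1$, with
\[
\textstyle\sum_j(|H_{1,j}|+|H_{2,j}|)\le\Lambda .
\]
Put $M=\Lambda-H_1-H_2$. Suppose that
\begin{equation}
\label{eq:fdi}
\re\big\{M(G+\mu^{-1})+T(G+\xi^{-1})-\theta\delta H_2\big\}>0
\end{equation}
for all $|z|=1$, where $\re X=(X+X^*)/2$. Then the conditions of Theorem~\ref{th:lmi} are feasible with memory $N$. In particular, (\ref{eq:sys}) is globally exponentially stable for all $\phi\in\Phi_\theta$.
\end{stab}
\noindent
{\em Proof:} Let $h$ be the $i$th diagonal entry of $H_{m,j}$. Choose two samples of channel $i$ in the window $k,\ldots,k+N$, with the unprimed time minus the primed time equal to $j$. Multiply (\ref{eq:joint}) by $|h|$, taking $w=\operatorname{sign}(h)v'$ if $m=1$ and $w=\operatorname{sign}(h)(v'-\theta\delta_iu')$ if $m=2$. For each channel add also
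\[
\textstyle(\Lambda_{ii}-\sum|h|)\,uv\ge0,\qquad T_{ii}\,u(v-\delta_iu)\ge0,
\]
where the sum runs over the coefficients of that channel. These are elements of $\mathcal K_\theta$ with $\alpha+\beta=0$, so (\ref{eq:balance}) holds. Let $\zeta_k^T\Sigma\zeta_k$ be the sum of their quadratic parts.

The recursion $\bar x_{k+1}=A_a\zeta_k$ is a Schur stable linear system with state $\bar x_k$ and input $p_{k+N}$. On its harmonic solutions, $u_k=z^k\hat u$ and $v_k=-z^k(G+\mu^{-1})\hat u$ with $|z|=1$. There,
\[
\zeta_0^*\Sigma\zeta_0=\re\,\hat u^*\big[Mv_0+\theta\delta H_2\hat u+T(v_0-\delta\hat u)\big],
\]
which is negative for $\hat u\ne0$ by (\ref{eq:fdi}). The strict KYP lemma \cite{Ran} states that, if the state matrix has no eigenvalue on the unit circle, negativity of $\Sigma$ on all nonzero harmonic solutions is equivalent to $A_a^TPA_a-E_a^TPE_a+\Sigma<0$ for some symmetric $P$. This is (\ref{eq:lmi}). $\square$

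\begin{rem}
With $H_2=0$, (\ref{eq:fdi}) is the combined OZF and Circle test. Multipliers with infinite summable impulse responses are covered by truncation, since the inequality is strict.
\end{rem}

\subsection{Comparison with Separate Sector and Slope Multipliers}

Let $n_q=1$. A {\em separated certificate} for $(\xi,\mu)$ is a pair of bounded, shift-invariant quadratic forms $\sigma_{sr},\sigma_{sb}$ on $\ell_2(\mathbb{Z})^2$ with the following properties:
\begin{itemize}
\item $\sigma_{sr}(q,\phi(q))\ge0$ for all $q\in\ell_2$ and odd $\phi\in\Phi_{sr}^{[0,\mu]}$;
\item $\sigma_{sb}(q,\phi(q))\ge0$ for all $q\in\ell_2$ and odd $\phi\in\Phi_{sb}^{[0,\xi]}$;
\item for some $c>0$ and all $u\in\ell_2$,
\begin{equation}
\label{eq:sep}
(\sigma_{sr}+\sigma_{sb})(-Gu,u)\le-c\|u\|^2 .
\end{equation}
\end{itemize}
Constraints that hold without oddness are included as a special case. The definition covers OZF multipliers, Circle multipliers, full-block multipliers for either class on windows of any length, and all their sums. Periodic multipliers are covered by averaging over a period. A certificate for given bounds is also one for smaller bounds.

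\begin{stab}
\label{th:gain}
Let $n_q=1$ and $\xi<\mu$. Put $\Gamma=(1+\mu/\xi)/2$ if $\theta=1$, and $\Gamma=\mu/\xi$ if $\theta=2$.
\begin{enumerate}
\item[(a)] If a plant satisfies the conditions of Theorem~\ref{th:fdi} for $(\xi,\mu)$, then it satisfies them with $H_2=0$ for $(\xi/\Gamma,\mu/\Gamma)$.
\item[(b)] For every $g\in[1,\Gamma)$ and $\xi'>0$, some stable, strictly proper plant satisfies the conditions of Theorem~\ref{th:fdi} for $(\xi,\mu)$ with $N=1$, but has no separated certificate for $(\xi',\mu/g)$. Its loop with a saturation of slope $\mu/g$ has a nonzero periodic solution. If $g=1$, the plant can be taken of order at most five.
\end{enumerate}
\end{stab}
\noindent
{\em Proof:} For both values of $\theta$, $\Gamma/\mu=\mu^{-1}+\theta\delta/2$.

(a) On the unit circle,
\[
\textstyle\re M\ge\sum_j|H_{2,j}|-\re H_2\ge-2\re H_2 .
\]
So (\ref{eq:fdi}) implies $\re\{M(G+\Gamma/\mu)+T(G+\Gamma/\xi)\}>0$. Take $H_1+H_2$ as the new $H_1$.

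(b) The proof constructs two periodic responses of one plant that have the same power spectrum. One obeys the slope bound and the other obeys the sector bound. A shift-invariant quadratic form cannot distinguish between them.

Put $\mu'=\mu/g$ and $\gamma=1/\mu'-1/\mu$, so that $0\le\gamma<\theta\delta/2$. Choose an even $b\ge4$ with
\begin{equation}
\label{eq:b}
\gamma(2b+3)-\theta\delta(b-3)<0 .
\end{equation}
If $g=1$, take $b=4$.

{\em Step 1: the plant.} For $0<\epsilon<2\mu/(3b)$ and $0<r<1$, define
\begin{gather}
Y(s)=(\mu+\epsilon)\frac{1+s^b}{1-s^b}-\epsilon\,\frac{1+4s+s^2}{1-s^2},\nonumber\\
W(s)=\frac{Y(s)^{-1}+\theta\delta s}{1-s}-\frac1\mu,\quad G(z)=W(r/z).\label{eq:plant}
\end{gather}
The identities
\begin{gather*}
\frac{1+s^b}{1-s^b}=\frac1b\sum_{\omega^b=1}\frac{\omega+s}{\omega-s},\\
\frac{1+4s+s^2}{1-s^2}=\frac32\,\frac{1+s}{1-s}-\frac12\,\frac{1-s}{1+s}
\end{gather*}
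show that $Y$ is a positive combination of the $b$ functions $(\omega+s)/(\omega-s)$. Thus $Y$ and $1/Y$ are analytic with positive real part in $|s|<1$. Since $Y(0)=\mu$, the plant is stable and strictly proper. Its order is at most $b+1$. With $\Lambda=1$, $T=0$, $H_1=0$, and $H_2=r/z$, the left side of (\ref{eq:fdi}) equals $\re\,Y(r/z)^{-1}>0$.

{\em Step 2: a response obeying the slope bound.} Let $\mathcal X$ be the space of real sequences with $y_{k+b}=-y_k$, identified with Euclidean $\mathbb{R}^b$ through $(y_0,\ldots,y_{b-1})$. The unit delay $S$ is orthogonal on $\mathcal X$ and $S^b=-I$. As $b$ is even, $\pm1$ are not eigenvalues of $S$. Let $e=(1,0,\ldots,0)$ and
\[
\Psi=(I+4S+S^2)(I+S)^{-1}.
\]
The operator $\Psi$ is invertible, because $1+4s+s^2$ has no zero on the unit circle. Moreover,
\[
(I-S)\Psi^{-1}=(S^{-1}-S)(S^{-1}+4I+S)^{-1}
\]
is skew-symmetric. From $S^b=-I$ one obtains $\Psi=2I+S+\sum_{k=1}^{b-1}(-1)^{k-1}S^k$. Hence
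\begin{gather*}
a:=\Psi e=(2,2,-1,1,\ldots,-1,1),\\
|a|^2=b+6,\qquad\langle a,Sa\rangle=3-b .
\end{gather*}

The plant acts on $\mathcal X$ as $W(rS)$. Since $Y(S)=-\epsilon\Psi(I-S)^{-1}$ is invertible, $W(rS)$ is continuous at $r=1$, where
\[
W(S)+I/\mu'=-\Psi^{-1}/\epsilon+R
\]
with $R=\gamma I+\theta\delta S(I-S)^{-1}$. Define $u,q\in\mathcal X$ by
\begin{equation}
\label{eq:orbit}
q=-W(rS)u=e/\epsilon+u/\mu' .
\end{equation}
At $r=1$ this reads $(\Psi^{-1}-\epsilon R)u=e$. It has a unique solution for small $\epsilon$, and $u\to a$ as $\epsilon\to0$. By skew-symmetry,
\[
u_0-u_1=\langle u,(I-S)e\rangle=-\epsilon\langle u,(I-S)Ru\rangle .
\]
The last inner product tends to the left side of (\ref{eq:b}), which is negative. For $r=1$ and all small $\epsilon$, therefore,
\begin{equation}
\label{eq:peak}
u_0>|u_k|,\qquad k=1,\ldots,b-1 .
\end{equation}

{\em Step 3: a response obeying the sector bound.} Put
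\[
J=\tfrac12\sum_{k=1}^{b-1}(-1)^{k-1}(S^k-S^{-k}),\qquad U=\exp(\eta J).
\]
The operator $U$ is convolution with a summable sequence, and it is orthogonal on $\ell_2(\mathbb{Z})$. On $\mathcal X$, $Je=(0,1,-1,\ldots,1)$. Fix $\eta>0$, depending only on $b$, so small that every entry of $Ue$ and of $Ua$ has the strict sign of the corresponding entry of $a$.

Set $\tilde u=Uu$ and $\tilde q=Uq$. At $r=1$, $\tilde u\to Ua$ and $\epsilon\tilde q\to Ue$ as $\epsilon\to0$. So for all small $\epsilon$,
\begin{equation}
\label{eq:sector}
0<\tilde u_k/\tilde q_k<\xi'\quad\mbox{for all }k .
\end{equation}
Fix $\epsilon$ so that (\ref{eq:peak}) and (\ref{eq:sector}) hold at $r=1$. Then fix $r<1$ so close to $1$ that (\ref{eq:orbit}) is still solvable and both still hold.

Let $\phi$ be the odd saturation with slope $\mu'$ and level $u_0$. By (\ref{eq:orbit}) and (\ref{eq:peak}), $u_k=\phi(q_k)$ for all $k$. Since $q=-Gu$, this is the asserted periodic solution.

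{\em Step 4: no separated certificate exists.} Suppose that $(\sigma_{sr},\sigma_{sb})$ is one for $(\xi',\mu')$. Write $y^L$ for a sequence $y$ set to zero outside $0\le k<L$. If $y$ is bounded and $X$ is convolution with a summable sequence $(X_j)$, then
\[
\|Xy^L-(Xy)^L\|\le\|y\|_\infty\sum_j|X_j|\sqrt{2\min\{|j|,L\}},
\]
which is $o(\sqrt L)$. Since $u^L=\phi(q^L)$,
\[
\sigma_{sr}(-Gu^L,u^L)=\sigma_{sr}(q^L,u^L)+o(L)\ge o(L).
\]
The self-adjoint operator representing $\sigma_{sb}$ commutes with the shift, and hence with $U$ applied to both components. As $U$ is orthogonal and commutes with $G$,
\begin{align*}
\sigma_{sb}(-Gu^L,u^L)&=\sigma_{sb}(-GUu^L,Uu^L)\\
&=\sigma_{sb}(\tilde q^L,\tilde u^L)+o(L).
\end{align*}
An arbitrarily small perturbation makes $|\tilde q_0|,\ldots,|\tilde q_{L-1}|$ distinct and preserves (\ref{eq:sector}). The perturbed data lie on the graph of an odd piecewise linear function in $\Phi_{sb}^{[0,\xi']}$. By continuity, $\sigma_{sb}(\tilde q^L,\tilde u^L)\ge0$.

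The left side of (\ref{eq:sep}) at $u^L$ is thus at least $o(L)$. But $\|u^L\|^2$ grows linearly in $L$, which contradicts (\ref{eq:sep}). $\square$

\begin{rem}(Stability margins)
With $\xi'=\xi/g$, Theorem~\ref{th:gain} shows that $\Gamma$ is the supremum of the gain in margin from (\ref{eq:fdi}) at a fixed ratio $\mu/\xi$. With $g=1$ and $\xi'\to0$, it shows that the gain at fixed $\mu$ is unbounded. For $\theta=2$, the saturation in (b) belongs to the class with bounds $(\Gamma/g)(\xi,\mu)$. On those plants, (\ref{eq:fdi}) is therefore within the factor $\Gamma/g$ of the true margin, and this factor can be arbitrarily close to one. Upper bounds on margins from periodic solutions were obtained earlier in \cite{SC}.
\end{rem}

\section{Numerical Examples}

A third-order plant already shows a large gain over the combined OZF and Circle test. All bounds below can be checked without an LMI solver. Let
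\[
G(z)=\frac{1.0395z-0.49005}{z^2-1.089z+0.9801}+\frac{0.99}{z-0.99}.
\]
Example 1 has $\phi\in\Phi_2$ and $\mu=2\xi$. Example 2 has $\phi\in\Phi_1$ and $\mu=3\xi$. Example 3 has $\phi\in\Phi_2$ and $\mu=2$. Table~\ref{tbl:ex} gives the results.

\begin{table}[t]
\caption{Bounds on the Largest Sector Bound $\xi$\label{tbl:ex}}
\centering
\begin{tabular}{|r|ccc|}
\hline
Criterion & Ex 1 & Ex 2 & Ex 3\\
\hline
Circle & $\le0.14$ & $\le0.14$ & $\le0.14$\\
OZF (any order) and Circle & $\le0.6$ & $\le0.5$ & $\le1/3$\\
Theorems~\ref{th:lmi} and \ref{th:fdi}, $N=1$ & $\ge1$ & $\ge2/3$ & $\ge1$\\
True margin & $\le1.005$ & $\le1.005$ & $\le1.005$\\
\hline
\end{tabular}
\end{table}

The plant has the form (\ref{eq:plant}) with $r=0.99$, $\mu=2$, $\theta\delta=1$, and
\[
\frac1{Y(s)}=\frac14\Big(\frac{\omega+s}{\omega-s}+\frac{\bar\omega+s}{\bar\omega-s}\Big),
\]
where $|\omega|=1$ and $\re\omega=0.55$. As in Step 1, (\ref{eq:fdi}) holds with $H_2=0.99/z$. This certifies $(\xi,\mu)=(1,2)$ for $\Phi_2$ and $(2/3,2)$ for $\Phi_1$.

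The upper bounds use only the values
\[
G(z_0)\approx-7.5576-6.3859\,\mathrm{i},\qquad G(-1)\approx-0.99586,
\]
where $z_0=(1+\mathrm{i}\sqrt3)/2$. The first gives the Circle row. The second shows that a linear gain below $1.005$ places a closed-loop pole at $-1$.

The OZF row follows from a duality argument of the kind used in \cite{ZCH}. For a weight $w>0$, let $\mathcal L(f)=\re f(z_0)+wf(-1)$, and put
\[
c_j=\mathcal L\big(z^{-j}(G+\mu^{-1})\big),\qquad c_{sb}=\mathcal L(G+\xi^{-1}).
\]
Then $c_{j+3}=-c_j$. To two decimals, the values are
\begin{center}
\small
\begin{tabular}{c|cccc}
$(\xi,\mu,w)$ & $c_0$ & $c_1$ & $c_2$ & $c_{sb}$\\
\hline
$(0.6,1.2,8)$ & $-8.02$ & $-7.59$ & $-3.47$ & $-0.52$\\
$(0.5,1.5,4)$ & $-8.21$ & $-7.66$ & $-3.40$ & $-1.54$\\
$(1/3,2,2.1)$ & $-8.10$ & $-8.02$ & $-3.04$ & $-0.35$
\end{tabular}
\end{center}
In each row, $|c_j|\le-c_0$ for all $j$, and $c_{sb}<0$. When $H_2=0$, applying $\mathcal L$ to the expression in (\ref{eq:fdi}) gives $\Lambda c_0-\sum_jH_{1,j}c_j+Tc_{sb}\le0$. The combined OZF and Circle test thus fails at these bounds for every multiplier order.

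\section{Conclusions}

The two-sample inequalities for a sector-bounded, slope-restricted nonlinearity and its integral form a cone with a small, exact LMI description. This cone gives a stability test for any number of nonlinearities, odd or not. For one nonlinearity, the test is exact for the decrease of the Lyapunov function of \cite{KB}, although it is not claimed to be necessary for absolute stability. When $\xi<\mu$, one additional term in the frequency-domain inequality certifies plants that have no separated certificate. For one nonlinearity and a fixed ratio $\mu/\xi$, the gain in margin from this term has supremum $(1+\mu/\xi)/2$, or $\mu/\xi$ in the odd case.

\appendices

\section{Classes of Nonlinearities}
\label{app:classes}

All nonlinearities are diagonal, $\phi(q)=(\phi_1(q_1),\ldots,\phi_{n_q}(q_{n_q}))$, with $\phi(0)=0$. The classes are defined by the following conditions on every component:
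\begin{align*}
\Phi_{sb}^{[0,\xi]}:&\quad 0\le\phi_i(\sigma)/\sigma\le\xi_i\quad(\sigma\ne0);\\
\Phi_{sr}^{[0,\mu]}:&\quad 0\le\frac{\phi_i(\sigma)-\phi_i(\sigma')}{\sigma-\sigma'}\le\mu_i\quad(\sigma\ne\sigma');\\
\Phi_{odd}:&\quad \phi_i(-\sigma)=-\phi_i(\sigma).
\end{align*}

\section{Templates for Lemma~\ref{lem:cone}}
\label{app:templates}

Type I has $d=0$ and
\begin{align*}
u&=t_1,& v&=\delta(t_1+t_2)+t_3,\\
u'&=t_1+t_2,& v'&=v+t_4 .
\end{align*}
Type II has $d=\delta t_3^2/2$ and
\begin{align*}
u&=t_1,& v&=\delta(t_1+t_2),\\
u'&=t_1+t_2+t_3,& v'&=\delta u'+t_4 .
\end{align*}
Each of these types gives four templates, through the choices
\begin{gather*}
F\in\{0,\ uv-\delta u^2/2\},\\
F'-F\in\{u(v'-v),\ u'(v'-v)-d\}.
\end{gather*}
Exchanging $(v,u,F)$ with $(v',u',F')$ gives eight more. Let $\mathcal T_0$ be the set of these sixteen templates.

Type III has
\begin{align*}
u&=t_1,& v&=\delta t_1+t_2,\\
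u'&=-t_3,& v'&=-\delta t_3-t_4,
\end{align*}
with $F\in\{0,\ uv-\delta u^2/2\}$ and $F'\in\{0,\ u'v'-\delta u'^2/2\}$.

The set $\mathcal T_1$ consists of $\mathcal T_0$ and the four templates of type III. The set $\mathcal T_2$ consists of $\mathcal T_0$ and the sixteen templates obtained from it by negating $(v',u')$ while keeping $F$ and $F'$.

\end{document}
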